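# Optimal Transport Modulo Rigid Motions: From Invariant Test Functions to the Dynamic–Static Equivalence

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Meugang Toukam, von Renesse and Storn that the Benamou–Brenier problem with free rigid motions computes the Procrustes–Wasserstein distance. The proof tests the continuity equation for $N$ independent particles against one function that is invariant under rigid motions, and then applies the law of large numbers. It needs no rigid flow, no pulled-back equation and no duality, and it does not assume the classical Benamou–Brenier theorem. The same estimate removes a hypothesis from those authors' comparison of the geometric and Eulerian actions.

## 1 Introduction

The Benamou–Brenier theorem [1, 2] expresses the squared Wasserstein distance as a least kinetic energy. When measures represent shapes, their position and orientation should not count. On the static side, one therefore minimizes $W_2$ over rigid alignments, which gives the Procrustes–Wasserstein distance [6]. On the dynamic side, one does not charge for the rigid part of the velocity.

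Meugang Toukam, von Renesse and Storn [10, Theorems 1 and 2] proved that these two problems have the same value and admit minimizers, following a formal derivation in [8]. They solve an ODE with $L^2$ coefficients to obtain a moving frame. They then transfer the continuity equation to that frame, using test functions that are not smooth in time, check that the action is preserved, and apply the Benamou–Brenier theorem for general measures. The multi-marginal extension [9] also uses a moving frame. An unbalanced analogue for atomic measures appears in [12].

A separate line of work studies functions of a measure by evaluating them at empirical measures. Gozlan [5] used the $N^{-1/2}$-Lipschitz function $x\mapsto W_2(\frac1N\sum_i\delta_{x_i},\mu)$ to derive transport inequalities from concentration. Empirical measures also give chain rules along curves of measures [3, Theorem 5.92]. Cosso and Martini [4, proof of Theorem 4.2] combined them with Gaussian convolution to smooth Lipschitz functions on Wasserstein space. We borrow this construction. The observation added here is that it preserves Euclidean invariance, so the resulting test function does not see the rigid part of the velocity.

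**Our contributions.**

1. **A direct proof of the equivalence.** Section 2 proves [10, Theorems 1 and 2] for all measures with finite second moment. The new argument is the lower bound on the action. The upper bound uses the same kind of curve as [10], a rigidly moved displacement interpolation [7], which we write down explicitly.
2. **The geometric action.** Section 3 obtains the equality in [10, Proposition 1] without the measurable realization property assumed there.

The Gaussian formula and the numerical analysis in [10] are separate results and are not treated here.

## 2 The Dynamic–Static Equivalence

### 2.1 Definition of the two problems

Let $E(d)$ be the group of maps $x\mapsto Qx+b$ with $Q\in O(d)$ and $b\in\mathbb R^d$, and let $SE(d)$ be the subgroup with $\det Q=1$. A *rigid field* is a map $x\mapsto Ax+c$ with $A\in\mathfrak{so}(d)$, the skew-symmetric matrices, and $c\in\mathbb R^d$. For $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^d)$, the static values are

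$$
d_S(\mu_0,\mu_1):=\inf_{g\in SE(d)}W_2(\mu_0,g_\#\mu_1),\qquad
d_{\rm PW}(\mu_0,\mu_1):=\inf_{g\in E(d)}W_2(\mu_0,g_\#\mu_1).
$$

We call $(\mu,v)$ a *path* from $\mu_0$ to $\mu_1$ if $\mu\in C([0,1];\mathcal P_2(\mathbb R^d))$ has these endpoints, $v\in L^2(d\mu_t\,dt;\mathbb R^d)$, and

$$
\int_0^1\!\!\int(\partial_t\varphi+\nabla\varphi\cdot v_t)\,d\mu_t\,dt=0
\qquad\text{for all }\varphi\in C_c^\infty((0,1)\times\mathbb R^d). \tag{1}
$$

By continuity, the second moments of $\mu_t$ are bounded in $t$.

**Definition 1** (Modified Benamou–Brenier problem [10]). A quadruple $(\mu,V,E,C)$ is *admissible* if $V\in L^2(d\mu_t\,dt;\mathbb R^d)$, $E\in L^2((0,1);\mathfrak{so}(d))$, $C\in L^2((0,1);\mathbb R^d)$, and $(\mu,v)$ is a path from $\mu_0$ to $\mu_1$ for $v_t(x):=V_t(x)+E_tx+C_t$. The square integrability of $v$ is automatic here. Set

$$
\mathcal J(\mu,V):=\int_0^1\!\!\int|V_t|^2\,d\mu_t\,dt,\qquad
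\bar d^{\,2}(\mu_0,\mu_1):=\inf_{\text{admissible}}\mathcal J(\mu,V).
$$

### 2.2 Independent particles

For $x=(x_1,\dots,x_N)\in(\mathbb R^d)^N$, put $L_x:=\frac1N\sum_i\delta_{x_i}$. The proof of the equivalence uses two standard facts about $W_2$. The first is the triangle inequality. The second is the law of large numbers [5, Section 2]:

$$
\lim_{N\to\infty}\int W_2(L_x,\nu)\,d\nu^{\otimes N}(x)=0
\qquad\text{for every }\nu\in\mathcal P_2(\mathbb R^d). \tag{2}
$$

Indeed, the empirical measures of an i.i.d. sequence converge almost surely, both weakly and in second moment, and hence in $W_2$ [11, Theorem 6.9]. The distances are bounded in $L^2$, so their means also tend to zero.

We also need the usual integrated form of (1). If $\phi$ is smooth and Lipschitz on $\mathbb R^d$, then $t\mapsto\int\phi\,d\mu_t$ is absolutely continuous on $[0,1]$, and

$$
\frac{d}{dt}\int\phi\,d\mu_t=\int\nabla\phi\cdot v_t\,d\mu_t\qquad\text{for a.e. }t. \tag{3}
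$$

To see this, test (1) with $\eta(t)\phi(x)\chi(x/R)$, where $\eta\in C_c^\infty(0,1)$ and $\chi\in C_c^\infty(\mathbb R^d)$ equals $1$ near $0$. The gradients of $\phi\,\chi(\cdot/R)$ are bounded uniformly in $R\ge1$, so dominated convergence applies as $R\to\infty$.

Let $\gamma$ be the centered Gaussian density on $(\mathbb R^d)^N$ with covariance $N^{-2}I$. We use this kernel because it is both a product and a radial function. Write $\nabla_i$ for the gradient in $x_i$.

**Lemma 1** (Product rule). *Let $(\mu,v)$ be a path, let $F\colon(\mathbb R^d)^N\to\mathbb R$ be Lipschitz, and let $\Phi:=F*\gamma$. Then*

$$
\int\Phi\,d\mu_1^{\otimes N}-\int\Phi\,d\mu_0^{\otimes N}
=\int_0^1\!\!\int\sum_{i=1}^N\nabla_i\Phi(x)\cdot v_t(x_i)\,d\mu_t^{\otimes N}(x)\,dt. \tag{4}
$$

*Proof.* For fixed $z$, the function $\gamma(x-z)$ is a product $\prod_i\phi_i(x_i)$ of Gaussians. Its integral against $\mu_t^{\otimes N}$ is $\prod_i\int\phi_i\,d\mu_t$. Thus (3) and the Leibniz rule give (4) with $\gamma(\cdot-z)$ in place of $\Phi$.

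Multiply this identity by $F(z)$ and integrate in $z$. Fubini's theorem applies because $\int|F(z)|\,(\gamma+|\nabla\gamma|)(x-z)\,dz\le K(1+|x|)$ for some constant $K$, and both $1+|x|$ and $|v_t(x_i)|$ belong to $L^2(d\mu_t^{\otimes N}dt)$. ∎

### 2.3 Equivalence and existence of minimizers

**Theorem 1** (Dynamic–static equivalence). *Let $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^d)$ and let $J\in O(d)$ have determinant $-1$. Then*

$$
\bar d^{\,2}(\mu_0,\mu_1)=d_S^2(\mu_0,\mu_1),\qquad
d_{\rm PW}^2(\mu_0,\mu_1)=\min\{\bar d^{\,2}(\mu_0,\mu_1),\ \bar d^{\,2}(\mu_0,J_\#\mu_1)\}.
$$

*Proof.* **I. The bound $d_S\le\bar d$.** Define

$$
F(x):=d_S(\mu_0,L_x),\qquad \Phi:=F*\gamma .
$$

The function $d_S(\mu_0,\cdot)$ is $1$-Lipschitz for $W_2$, being an infimum of such functions. Matching $x_i$ with $y_i$ gives $W_2(L_x,L_y)\le N^{-1/2}|x-y|$. Hence $F$ is $N^{-1/2}$-Lipschitz, and $|\Phi-F|\le N^{-1/2}\int|z|\gamma(z)\,dz\le\sqrt d/N$. By (2), every $\nu\in\mathcal P_2(\mathbb R^d)$ satisfies

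$$
\Big|\int\Phi\,d\nu^{\otimes N}-d_S(\mu_0,\nu)\Big|
\le\frac{\sqrt d}{N}+\int W_2(L_x,\nu)\,d\nu^{\otimes N}(x)\xrightarrow{N\to\infty}0. \tag{5}
$$

By the definition of $d_S$, we have $F(gx_1,\dots,gx_N)=F(x)$ for all $g\in SE(d)$. Convolution with the radial density $\gamma$ preserves this invariance and the Lipschitz bound. Differentiating the invariance of $\Phi$ along $g_s(y)=e^{sA}y+sc$ at $s=0$, we obtain

$$
|\nabla\Phi|\le N^{-1/2},\qquad
\sum_{i=1}^N\nabla_i\Phi(x)\cdot(Ax_i+c)=0\quad\text{for all }A\in\mathfrak{so}(d),\ c\in\mathbb R^d. \tag{6}
$$

Now let $(\mu,V,E,C)$ be admissible. By (6), the rigid part of $v$ drops out of (4). The Cauchy–Schwarz and Jensen inequalities give

$$
\int\Phi\,d\mu_1^{\otimes N}-\int\Phi\,d\mu_0^{\otimes N}
\le\int_0^1\!\!\int\Big(\frac1N\sum_{i=1}^N|V_t(x_i)|^2\Big)^{1/2}d\mu_t^{\otimes N}\,dt
\le\mathcal J(\mu,V)^{1/2}.
$$

By (5), the left side tends to $d_S(\mu_0,\mu_1)-d_S(\mu_0,\mu_0)=d_S(\mu_0,\mu_1)$.

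**II. The bound $\bar d\le d_S$.** Let $g\in SE(d)$, and let $(X,Y)$ be any coupling of $\mu_0$ and $g_\#\mu_1$. Every matrix in $SO(d)$ is the exponential of a skew-symmetric matrix, so we may write $g^{-1}(y)=e^Ay+b$ with $A\in\mathfrak{so}(d)$. Put

$$
Z_t:=e^{tA}\big((1-t)X+tY\big)+tb .
$$

This curve is continuous in $L^2$ and joins $X$ to $g^{-1}(Y)$. Its laws $\mu_t$ therefore form a $W_2$-continuous curve from $\mu_0$ to $\mu_1$. Its velocity is

$$
\dot Z_t=e^{tA}(Y-X)+AZ_t+C_t,\qquad C_t:=b-tAb .
$$

Let $T$ be uniform on $(0,1)$ and independent of $(X,Y)$, so that $(T,Z_T)$ has law $d\mu_t\,dt$. Choose a Borel field $V$ with

$$
V_T(Z_T)=\mathbb E\big[e^{TA}(Y-X)\,\big|\,T,Z_T\big].
$$

Jensen's inequality gives $\mathcal J(\mu,V)\le\mathbb E|Y-X|^2$. Taking expectations in $\int_0^1\frac{d}{dt}\varphi(t,Z_t)\,dt=0$ gives (1) with $v_t(x)=V_t(x)+Ax+C_t$. So $(\mu,V,A,C)$ is admissible, and the infimum over $(X,Y)$ and $g$ yields $\bar d\le d_S$.

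Finally, $E(d)=SE(d)\cup SE(d)J$. Hence $d_{\rm PW}(\mu_0,\mu_1)$ is the smaller of $d_S(\mu_0,\mu_1)$ and $d_S(\mu_0,J_\#\mu_1)$, which proves the second identity. ∎

**Corollary 1** (Existence of minimizers). *The infima defining $d_S$ and $\bar d$ are attained.*

*Proof.* Let $m_j$ be the mean of $\mu_j$ and let $\bar\mu_j$ be its centered translate. For $g(x)=Qx+b$, expanding the square gives

$$
W_2^2(\mu_0,g_\#\mu_1)=W_2^2(\bar\mu_0,Q_\#\bar\mu_1)+|m_0-Qm_1-b|^2 .
$$

The last term vanishes for $b=m_0-Qm_1$. The other term is continuous on the compact group $SO(d)$, since $W_2(Q_\#\bar\mu_1,Q'_\#\bar\mu_1)\le\|(Q-Q')x\|_{L^2(\bar\mu_1)}$. Thus an optimal $g$ exists.

Apply Part II to this $g$ and an optimal coupling of $\mu_0$ and $g_\#\mu_1$, which exists by [11, Theorem 4.1]. The result is an admissible quadruple with $\mathcal J\le d_S^2=\bar d^{\,2}$. ∎

## 3 Application to the Geometric Action

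For a path $(\mu,v)$, write $\partial_t\mu_t=-\nabla\cdot(\mu_tv_t)$. Following [10, Definitions 4 and 5], set

$$
\|\partial_t\mu_t\|_{{\rm MBB},\mu_t}:=\inf\big\{\|W-r\|_{L^2(\mu_t)}:\ W\in L^2(\mu_t),\ \nabla\cdot(\mu_t(W-v_t))=0,\ r\text{ rigid}\big\}.
$$

Let $\bar d_{\rm geom}^{\,2}(\mu_0,\mu_1)$ be the infimum of $\int_0^1\|\partial_t\mu_t\|_{{\rm MBB},\mu_t}^2\,dt$ over all paths from $\mu_0$ to $\mu_1$.

In [10, Proposition 1], the identity $\bar d_{\rm geom}=\bar d$ is proved on the assumption that nearly optimal pairs $(W_t,r_t)$ can be chosen measurably, with the coefficients of $r_t$ square integrable in time. Since (6) holds for all rigid fields at once, no such choice is needed.

**Proposition 1.** *For all $\mu_0,\mu_1\in\mathcal P_2(\mathbb R^d)$, we have $\bar d_{\rm geom}(\mu_0,\mu_1)=\bar d(\mu_0,\mu_1)$.*

*Proof.* For an admissible quadruple, the choice $W=v_t$ and $r(x)=E_tx+C_t$ shows that $\bar d_{\rm geom}\le\bar d$.

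Conversely, let $(\mu,v)$ be a path and let $\Phi$ be as in Part I. Fix $t$ with $v_t\in L^2(\mu_t)$, and let $(W,r)$ be a competitor at time $t$. The cutoff used for (3) shows that $\int\nabla\phi\cdot(W-v_t)\,d\mu_t=0$ for every smooth Lipschitz $\phi$. Apply this to $x_i\mapsto\Phi(x)$ with the other variables fixed. Together with (6), it gives

$$
\int\sum_i\nabla_i\Phi\cdot v_t(x_i)\,d\mu_t^{\otimes N}
=\int\sum_i\nabla_i\Phi\cdot(W-r)(x_i)\,d\mu_t^{\otimes N}
\le\|W-r\|_{L^2(\mu_t)} .
$$

The left side does not depend on $(W,r)$, so it is at most $\|\partial_t\mu_t\|_{{\rm MBB},\mu_t}$. Then (4) and (5) yield

$$
d_S(\mu_0,\mu_1)\le\int_0^1\|\partial_t\mu_t\|_{{\rm MBB},\mu_t}\,dt .
$$

By the Cauchy–Schwarz inequality and Theorem 1, $\bar d=d_S\le\bar d_{\rm geom}$. ∎

## 4 Discussion: Why is no moving frame needed?

The proof in [10] reduces the problem to the classical Benamou–Brenier theorem, so it must first remove the rigid drift from the equation. That is the purpose of its Lemmas 4–6. Here the drift stays in the equation, and the test function annihilates it through the pointwise identity (6). An $SE(d)$-invariant function of one particle is constant, but invariant functions of many particles recover the whole distance, by (5).

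The classical theorem is a by-product of the argument. If $SE(d)$ is replaced by the trivial group, Parts I and II prove the Benamou–Brenier formula on $\mathcal P_2(\mathbb R^d)$, without the regularized velocity fields and characteristics used in [1, Chapter 8].

The moving frame does give one thing that Part I does not: it attaches a specific alignment to each admissible quadruple. The theorem does not require this, since an optimal alignment comes from compactness.

## References

[1] L. Ambrosio, N. Gigli and G. Savaré, *Gradient Flows in Metric Spaces and in the Space of Probability Measures*, 2nd ed., Birkhäuser, 2008.

[2] J.-D. Benamou and Y. Brenier, A computational fluid mechanics solution to the Monge–Kantorovich mass transfer problem, *Numer. Math.* 84 (2000), 375–393.

[3] R. Carmona and F. Delarue, *Probabilistic Theory of Mean Field Games with Applications I*, Springer, 2018.

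[4] A. Cosso and M. Martini, On smooth approximations in the Wasserstein space, arXiv:2303.15160 (2023).

[5] N. Gozlan, A characterization of dimension free concentration in terms of transportation inequalities, *Ann. Probab.* 37 (2009), 2480–2498. Numbering as in arXiv:0804.3089.

[6] E. Grave, A. Joulin and Q. Berthet, Unsupervised alignment of embeddings with Wasserstein Procrustes, *AISTATS* (2019), 1880–1890.

[7] R. J. McCann, A convexity principle for interacting gases, *Adv. Math.* 128 (1997), 153–179.

[8] K. Meugang Toukam, Procrustes Wasserstein metric: a modified Benamou–Brenier approach with applications to latent Gaussian distributions, arXiv:2503.16580 (2025).

[9] K. Meugang Toukam, Invariant multi-marginal optimal transport, arXiv:2612.16592 (2026).

[10] K. Meugang Toukam, M. von Renesse and J. Storn, Dynamical optimal transport with $\mathfrak{so}(d)$-invariance: from theory to computation, arXiv:2607.16782 (2026).

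[11] C. Villani, *Optimal Transport: Old and New*, Springer, 2009.

[12] Z. Wang, J. Li, Z. Zhang and P. Zhou, Horizontal flow matching for single-cell spatiotemporal dynamics, arXiv:2611.24764 (2026).
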